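# Maxmin-Fair Distributions with a Nearly Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

García-Soriano and Bonchi showed that a maxmin-fair distribution over the solutions of a search problem can be computed in polynomial time from a weighted optimization oracle. Their method solves up to $n$ linear programs in sequence, where $n$ is the number of individuals. For integer satisfactions bounded by $B$, the best cutting-plane methods then give $O(n^3\log(nB))$ oracle calls. We present an exact deterministic polynomial-time algorithm that makes $O(n^2\log n\,\log(nB))$ calls in total. For $B\ge(4n)^4$ this is optimal up to a factor $O(\log^2 n)$, even among randomized algorithms.

## 1 Introduction

A ranking, a matching or a committee usually favours some of the people it concerns over others, and a lottery over several outcomes can spread the burden. The *maxmin-fair* (or *leximin*) lottery maximizes the smallest expected satisfaction, then the second smallest, and so on. García-Soriano and Bonchi [9, Theorem 4.1] proved that it can be found in polynomial time whenever one can maximize a weighted sum of satisfactions. Each use of this *weighted optimization oracle* means solving a whole instance of the underlying problem. We ask how many such calls are needed.

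Suppose that there are $n$ individuals and that their satisfactions are integers in $[-B,B]$. The algorithm of [9] determines the satisfaction levels from the bottom up, using up to $n$ linear programs. The solution of one program may need $\Theta(n\log(nB))$ bits of precision, and a cutting-plane method spends $O(n)$ calls per bit. This gives $O(n^2\log(nB))$ calls per program and $O(n^3\log(nB))$ overall.

In this paper we show that *all the levels together can be computed within a factor $O(\log n)$ of the bound for one level*.

**Table 1: Satisfactions of three individuals in four solutions.**

| | $S_1$ | $S_2$ | $S_3$ | $S_4$ |
|---|---|---|---|---|
| $u_1$ | 4 | 0 | 1 | 2 |
| $u_2$ | 0 | 4 | 1 | 2 |
| $u_3$ | 3 | 3 | 9 | 2 |

**Example 1.** Every column $x$ of Table 1 satisfies $\frac12x_1+\frac12x_2\le2$. To give both $u_1$ and $u_2$ expected satisfaction 2, a lottery must use only $S_1,S_2,S_4$, where this inequality is tight. These three solutions satisfy $x_3\le3$, with equality for $S_1$ and $S_2$. A fair coin toss between $S_1$ and $S_2$ is maxmin-fair and yields $(2,2,3)$.

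**A shared budget of precision.** As in the example, each level supplies an inequality that selects a face of the previous face. Any one of these inequalities may need $\Theta(n\log(nB))$ bits of precision. We show that, for a suitable choice of inequalities, the *sum* of the precisions over all levels is also $O(n\log(nB))$.

This does not yet give an algorithm, because we do not know which levels need high precision. With too little precision we may get an inequality that is valid but not optimal. Ruling this out by a full-precision check at every level would cancel the saving.

**Correcting mistakes late.** Our algorithm therefore goes on building on inequalities that it has not verified.

**Example 2.** The inequality $\frac13x_1+\frac23x_2\le\frac83$ is also valid in Table 1. If we mistake it for the optimal one, we keep only $S_2$ and promise $\frac83$ to both $u_1$ and $u_2$. One more level leads to the promise $(\frac83,\frac83,3)$. This promise violates $\frac12x_1+\frac12x_2\le 2$, the inequality we overlooked.

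In general, the first overlooked inequality refutes every later promise, while a correct promise can never be refuted. A single cutting-plane run, at the precision of that inequality, removes the mistake and everything built on it. We schedule these runs so that each doubling of the precision halves their frequency.

**Paper contributions and roadmap.**

- We describe partial computations, correct or not, as chains of faces of a cone, and we bound the total precision of a correct chain (Section 3).
- Our main result is an exact deterministic polynomial-time algorithm with $O(n^2\log n\log(nB))$ oracle calls. Its output is supported on at most $n$ solutions (Section 4).
- We complement it with a lower bound of $\Omega(n^2\log B/\log n)$ calls for $B\ge(4n)^4$ (Section 5).

## 2 Related work

Distributional maxmin fairness was developed for matchings in [8] and for general search problems in [9]. Flanigan et al. [7] and Demeulemeester et al. [6] compute leximin lotteries by column generation, one level at a time. Hartman et al. [11] extend the reduction of leximin to weighted optimization to approximate oracles, again using $n$ successive programs. The general theorems of [9, 11] assert polynomial time without an explicit exponent. The bound $O(n^3\log(nB))$ quoted above is what results from inserting the best exact solver into the level-by-level scheme. We know of no better bound in the literature.

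Exact linear programming from an oracle goes back to Grötschel, Lovász and Schrijver [10]. For a single program with entries bounded by $B$, Jiang's lattice-based method [12] gives $O(n^2\log(nB))$ calls. The geometric method of Dadush, Végh and Zambelli [5] gives $O(n^3\log(nB))$ calls and also produces dual solutions. Our inner routine (Lemma 4.2) combines three existing ideas:

- the method of inscribed ellipsoids [13, 17];
- turning nearly tight oracle inequalities into equations [3, 5];
- carrying one volume potential across reductions of the dimension [4, 12].

Passing to smaller and smaller faces is a form of facial reduction [1], and our schedule of checks resembles the rewinding schemes of interactive coding [16]. What is new here is the amortization *across* the linear programs. The lower bound adapts the nested construction of Nemirovski and Yudin [15] and the string-guessing analysis of Braun, Guzmán and Pokutta [2] to bounded integer coefficients.

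## 3 Maxmin-Fair Distributions

### 3.1 Maxmin-fairness framework

Let $\mathcal U=[n]$, $n\ge2$, be the set of individuals and $\mathcal S$ a finite non-empty set of solutions. Let $A(S,u)\in\mathbb Z\cap[-B,B]$ be the satisfaction of $u$ in $S$, where $B\ge1$ is a given integer. Write $A(S)=(A(S,u))_{u\in\mathcal U}$ and, for a distribution $D$ over $\mathcal S$, write $D[u]=\mathbb E_{S\sim D}A(S,u)$.

A distribution $F$ is *maxmin-fair* if, for all $D$ and $u$,
$$D[u]>F[u]\ \Longrightarrow\ \exists v:\ D[v]<F[v]\le F[u].\tag{1}$$
Such a distribution exists [8, 9]. We fix one, $F$, for the analysis.

**Definition 1.** A *weighted optimization oracle* receives $w\in\mathbb Q^n_{\ge0}$. It returns a solution $S$ maximizing $w\cdot A(S)$, together with $A(S)$.

**Problem 1.** Given $n$, $B$ and a weighted optimization oracle, output a maxmin-fair distribution as a list of solutions returned by the oracle and their probabilities.

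Put $d=n+1$ and $\rho=dB$. Norms are Euclidean unless marked otherwise. In $\mathbb R^d$, let $e_u$ be the $u$-th unit vector, and set
$$e_N=\sum_{u\in N}e_u,\qquad a_S=(-A(S),1),\qquad \mathcal A=\{a_S:S\in\mathcal S\}\cup\{e_u:u\in\mathcal U\}.$$
The elements of $\mathcal A$ are integer vectors of norm at most $\rho$, and they span $\mathbb R^d$. For $z=(w,t)$, the condition $a_S\cdot z\ge0$ reads $w\cdot A(S)\le t$.

A *stage* is a sequence $\sigma=(z_1,\dots,z_j)$ of vectors in $\mathbb R^d$, built by the rule below. It carries:

- a set $\mathcal A_\sigma\subseteq\mathcal A$;
- the set of *active* individuals $N_\sigma=\{u:e_u\in\mathcal A_\sigma\}$;
- a vector $y_\sigma=(-x_\sigma,1)$, where $x_\sigma\in\mathbb R^n$ lists the satisfactions promised so far.

The empty stage has $\mathcal A_\sigma=\mathcal A$ and $x_\sigma=(-B,\dots,-B)$. A stage is *complete* if $N_\sigma=\emptyset$. An incomplete stage has the linear program
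$$\mathrm{LP}(\sigma):\qquad\min\ y_\sigma\cdot z\quad\text{s.t.}\quad e_{N_\sigma}\cdot z=1,\qquad a\cdot z\ge0\ \ \forall a\in\mathcal A_\sigma .$$
Any *feasible* solution $z$ may be appended to $\sigma$. The resulting stage $\sigma z$ has
$$\mathcal A_{\sigma z}=\{a\in\mathcal A_\sigma:a\cdot z=0\},\qquad y_{\sigma z}=y_\sigma-\max(y_\sigma\cdot z,0)\,e_{N_\sigma}.\tag{2}$$
Each step deactivates at least one individual, so stages have length at most $n$. All active individuals have the same promise, which we denote by $\lambda_\sigma$.

A stage is *correct* if each of its steps appends an *optimal* solution, and *wrong* otherwise. The empty stage is correct.

### 3.2 Properties of stages

We need three properties, which are proved in the Appendix. The first says that correct stages describe $F$. It is the complementary slackness argument of [9] in our notation.

**Lemma 3.1 (Correct stages).** *Let $\sigma$ be correct. Then:*

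*(a) $a_S\in\mathcal A_\sigma$ for every $S$ in the support of $F$;*

*(b) $x_\sigma(u)\le F[u]$ for all $u$, with equality if $u\notin N_\sigma$;*

*(c) $y_\sigma\in\operatorname{cone}(\mathcal A_\sigma)$;*

*(d) if $\sigma$ is incomplete, then $\mathrm{LP}(\sigma)$ has optimal value $\min_{u\in N_\sigma}F[u]-\lambda_\sigma\ge0$.*

The second generalizes Example 2.

**Lemma 3.2 (Mistakes stay visible).** *Let $\tau$ be a wrong stage and $\sigma$ its longest correct prefix. Every optimal solution $z^*$ of $\mathrm{LP}(\sigma)$ satisfies $y_\tau\cdot z^*<0$.*

The third needs a measure of precision.

**Definition 2.** A vector $z$ is *$R$-tame* for a set $Q$ if $\|z\|\le R$ and $a\cdot z\in\{0\}\cup[1/R,\infty)$ for all $a\in Q$. For a correct incomplete stage $\sigma$, let $\operatorname{cost}(\sigma)$ be the least integer $m\ge1$ such that some optimal solution of $\mathrm{LP}(\sigma)$ is $\rho^m$-tame for $\mathcal A_\sigma$.

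Tameness is preserved when $R$ grows or $Q$ shrinks.

**Lemma 3.3 (Shared budget).** *If $\sigma_0,\dots,\sigma_{k-1}$ are all the prefixes of a correct incomplete stage, including the empty stage and the stage itself, then*
$$\sum_{j<k}\operatorname{cost}(\sigma_j)\le2n+1 .$$

## 4 Algorithm

Our main result is the following.

**Theorem 4.1.** *Problem 1 can be solved deterministically in time polynomial in $n$ and $\log B$ with*
$$O\big(n^2\log n\,\log(nB)\big)$$
*oracle calls. The output is supported on at most $n+1-\kappa$ solutions, where $\kappa$ is the number of distinct values among the $F[u]$.*

Ranking under prefix group-fairness constraints has a polynomial-time weighted optimization oracle for value functions $V(r,u)=f(r(u))-g(u)$ with $f$ decreasing [9, Theorem 4.2]. This gives the following.

**Corollary 4.1.** *Suppose such a $V$ takes integer values bounded by a polynomial in $n$, as does the rank displacement $r^*(u)-r(u)$ used in [9]. Then a maxmin-fair distribution on at most $n$ valid rankings can be found in polynomial time with $O(n^2\log^2n)$ oracle calls.*

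The algorithm also covers arbitrary fractions with $b$-bit numerators and denominators, as allowed in [9]. Multiply each $a_S$ by the product of its denominators, and take $B=2^b$ and $\rho=d\,2^{nb}$. Cones and signs do not change. The proof below gives $O(n^2\log n\log\rho)$ calls, against $O(n^3\log\rho)$ for the level-by-level scheme.

Section 4.1 provides two tools, Section 4.2 uses them to lengthen and shorten a stage, and Section 4.3 proves the theorem.

### 4.1 Separation and localization

The vectors $z$ that we test may have negative weights on inactive individuals. Even so, one call with non-negative weights suffices.

**Lemma 4.1.** *Let $\sigma$ be any rational stage, and let $z\in\mathbb Q^d$ satisfy $e_u\cdot z\ge0$ for all $u\in N_\sigma$. With one oracle call and in polynomial time, we can find $a_S\in\mathcal A_\sigma$ with $a_S\cdot z<0$, or conclude that $a\cdot z\ge0$ for all $a\in\mathcal A_\sigma$.*

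*Proof.* Let $\sigma=(z_1,\dots,z_j)$ and $z_{j+1}=z$. Scale each $z_i$ by a positive number to make it integral, and put
$$M=2+\rho\max_i\|z_i\|_1,\qquad\tilde z=(\tilde w,\tilde t)=\sum_{i=1}^{j+1}M^{j+1-i}z_i .$$
For $a\in\mathcal A$, the numbers $a\cdot z_i$ are integers of absolute value less than $M$. So $a\cdot\tilde z$ has the sign of the first non-zero one among them.

By (2), this sign is positive for $a\notin\mathcal A_\sigma$, and it is the sign of $a\cdot z$ for $a\in\mathcal A_\sigma$. In particular $\tilde w\ge0$. On input $\tilde w$, the oracle returns an $S$ minimizing $a_S\cdot\tilde z$. If the minimum is negative, then $a_S$ is as required. Otherwise no element of $\mathcal A_\sigma$ is violated. ∎

We call this *testing $z$ at $\sigma$*. In the second outcome, $z$ *passes* the test.

We use our cutting-plane routine in several ways, so we state it as a game. Fix an integer $R\ge\rho$ and a space $U_0$, which is either $\mathbb R^d$ or a hyperplane $\{z:e_N\cdot z=1\}$. A *position* consists of a finite set $Q$ of integer vectors of norm at most $\rho$ and a rational set $H=\{z:c\cdot z<\beta\}$, which may be all of $\mathbb R^d$. Its *region* is
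$$\Omega=\{z\in U_0\cap H:\ a\cdot z\ge0\ \ \forall a\in Q\}.$$
A *witness* for the position is a point of $\Omega$ that is $R$-tame for $Q$.

In each round a *searcher* either stops or proposes a point $z\in\Omega$. After a proposal, the opponent must move to a position with
$$Q'\supseteq Q,\qquad\Omega'\subseteq\Omega\setminus\{z\}.$$
After $t\ge0$ rounds, $|Q|$ must be at most $n+t$.

**Lemma 4.2.** *The searcher has a deterministic strategy that stops after $O(d\log R)$ rounds, and only in a position without a witness. Each round takes time polynomial in $d$, $\log R$ and the encoding length of $H$. The proposals have encoding length polynomial in $d$ and $\log R$ alone.*

The proof is in Appendix A.4. The bound on the number of rounds holds whether or not a witness ever exists.

### 4.2 Extending and pruning a stage

The algorithm maintains a current stage $\tau$ and changes it by two procedures.

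**Extend$(R)$.** If $\tau$ is complete, do nothing. Otherwise play against the searcher, starting from
$$U_0=\{z:e_{N_\tau}\cdot z=1\},\qquad Q=\{e_u:u\in N_\tau\},\qquad H=\mathbb R^d .$$
Test each proposal $z$ at $\tau$.

- If a violated $a_S$ is found, add it to $Q$.
- If $z$ passes, record it and set $H=\{z':y_\tau\cdot z'<y_\tau\cdot z\}$.

When the searcher stops, append the last recorded point to $\tau$, if there is one.

**Lemma 4.3.** *Extend$(R)$ makes $O(d\log R)$ calls. If $\tau$ is correct and incomplete and $R\ge\rho^{\operatorname{cost}(\tau)}$, it appends an optimal solution of $\mathrm{LP}(\tau)$.*

*Proof.* Proposals lie in $\Omega$, so Lemma 4.1 applies and the moves are legal. The recorded points are feasible and have decreasing values. Lemma 4.2 bounds the number of calls.

Let $z^*$ be an optimal solution that is $R$-tame for $\mathcal A_\tau\supseteq Q$. It is not a witness for the final position, so $z^*\notin H$. Hence a point of value at most $y_\tau\cdot z^*$ was recorded. ∎

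**Prune$(R)$.** Play against the searcher, starting from
$$U_0=\mathbb R^d,\qquad Q=\{e_u:u\in N_\tau\},\qquad H=\{z':y_\tau\cdot z'<0\}.$$
Answer a proposal $z$ by testing it at the current $\tau$, repeatedly, for as long as $z\in\Omega$.

- If a violated $a_S$ is found, add it to $Q$.
- If $z$ passes, delete the last vector of $\tau$. For the new $\tau$, add $\{e_u:u\in N_\tau\}$ to $Q$ and set $H=\{z':y_\tau\cdot z'<0\}$.

The searcher is not restarted after a deletion.

**Lemma 4.4.** *Prune$(R)$ makes $O(d\log R)$ calls and never shortens a correct stage. If the longest correct prefix $\sigma$ of $\tau$ is incomplete and $R\ge\rho^{\operatorname{cost}(\sigma)}$, it ends with $\tau=\sigma$.*

*Proof.* A deletion requires $y_\tau\cdot z<0$ and $a\cdot z\ge0$ for all $a\in\mathcal A_\tau$. By Lemma 3.1(c), this is impossible when $\tau$ is correct, and in particular when $\tau$ is empty.

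Next we check that the moves are legal. Suppose a deletion turns $\tau$ into $\tau'$. By (2), $y_\tau=y_{\tau'}-\delta e_{N_{\tau'}}$ for some $\delta\ge0$. A point $z'$ of the new region has $e_{N_{\tau'}}\cdot z'\ge0$, and therefore $y_\tau\cdot z'\le y_{\tau'}\cdot z'<0$. So the region only shrinks. Adding an $a_S$ ends the round, so the bound on $|Q|$ holds. The number of calls is at most the number of rounds plus the number of deletions, and there are at most $n$ deletions.

For the last claim, suppose that the final stage is $\tau\ne\sigma$. Then $\tau$ is wrong, its longest correct prefix is $\sigma$, and $Q\subseteq\mathcal A_\sigma$. Take an optimal solution $z^*$ of $\mathrm{LP}(\sigma)$ that is $R$-tame for $\mathcal A_\sigma$. By Lemma 3.2, $z^*\in H$. So $z^*$ is a witness for the final position, contradicting Lemma 4.2. ∎

### 4.3 Proof of Theorem 4.1

> **Algorithm 1: Maxmin-fair solver with delayed checks**
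>
> **procedure** Advance$(i)$
>
> 1. If $i=0$, return.
> 2. Advance$(i-1)$.
> 3. Prune$(\rho^{2^i})$, then Extend$(\rho^{2^i})$.
> 4. Advance$(i-1)$.
>
> **main**
>
> 5. Let $\tau$ be the empty stage and $h=\lceil\log_2(2n+2)\rceil$. Run Advance$(h)$.
> 6. Run Prune$(\rho^d)$, and let $Q$ be its final set.
> 7. Return a basic solution $p\ge0$ of $\sum_{a_S\in Q}p_Sa_S=y_\tau$.

By Lemma 4.4, the longest correct prefix of $\tau$ never loses a vector. The correct stages that occur during the run thus form a single chain $\sigma_0,\sigma_1,\dots$, where $\sigma_j$ has length $j$.

**Lemma 4.5.** *Suppose Advance$(i)$ starts with $\tau=\sigma_a$, and let $\sigma_b$ be the longest correct prefix of $\tau$ when it returns. If $\sigma_b$ is incomplete, then*
$$\sum_{j=a}^b\operatorname{cost}(\sigma_j)\ge2^i .$$

*Proof.* We use induction on $i$. The case $i=0$ holds because costs are at least 1.

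For $i\ge1$, let $\sigma_c$ be the longest correct prefix after line 2. Then $a\le c\le b$, so $\sigma_c$ is incomplete. If $\operatorname{cost}(\sigma_c)>2^i$, we are done. Otherwise Prune resets $\tau$ to $\sigma_c$ by Lemma 4.4, and Extend turns it into $\sigma_{c+1}$ by Lemma 4.3. So both recursive calls start from correct stages. By induction, the sums over $a\le j\le c$ and over $c+1\le j\le b$ are each at least $2^{i-1}$. ∎

**Proof of Theorem 4.1.** Since $2^h>2n+1$, Lemmas 3.3 and 4.5 imply that after line 5 the longest correct prefix of $\tau$ is complete. A complete stage has no extension, so $\tau$ itself is correct and complete. By Lemma 3.1(b), $x_\tau(u)=F[u]$ for all $u$.

*The distribution.* Line 6 leaves $\tau$ unchanged. As $N_\tau=\emptyset$, the set $Q$ consists only of vectors $a_S\in\mathcal A_\tau$. We claim that $y_\tau\in\operatorname{cone}(Q)$.

If not, Farkas' lemma gives a point of $\{z:a\cdot z\ge0\ \forall a\in Q\}$ with $y_\tau\cdot z<0$. Intersect this cone with a closed orthant containing that point. The intersection is pointed, so $y_\tau$ is negative on one of its extreme rays. That ray is orthogonal to $d-1$ independent vectors, each of which is in $Q$ or is a coordinate vector. Up to sign, their cofactor vector generates the ray. It is integral, and its norm is at most $\rho^{d-1}$ by Hadamard's inequality. It is therefore a witness for the final position, contradicting Lemma 4.2.

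So line 7 has a solution $p$. The last coordinate of the system gives $\sum p_S=1$, and the others give $\sum p_SA(S,u)=F[u]$. Hence $p$ is maxmin-fair.

*The support.* Each step of a stage strictly lowers $\dim\operatorname{span}\mathcal A_\sigma$, and the individuals it deactivates all have the same promise. So $\tau$ has at least $\kappa$ steps, and $\dim\operatorname{span}\mathcal A_\tau\le d-\kappa$. A basic solution thus has at most $n+1-\kappa$ non-zero entries.

*Oracle calls.* For $1\le i\le h$ there are $2^{h-i}$ invocations of Advance$(i)$. Each makes $O(d\,2^i\log\rho)$ calls in line 3. Line 6 makes $O(d^2\log\rho)$ calls. The total is
$$O(h\,2^h d\log\rho)=O\big(n^2\log n\log(nB)\big).$$

*Running time.* We always have $\log R=O(n\log\rho)$. By the last claim of Lemma 4.2, all proposals obey one polynomial bound on their encoding length, regardless of the earlier computation. This includes the vectors of $\tau$. The vector $y_\tau$ results from at most $n$ updates (2), each of which adds polynomially many bits to its numerators and common denominator. Thus all sets $H$, all oracle queries and the system in line 7 have polynomial size, and the algorithm runs in polynomial time. ∎

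## 5 Lower Bound

The exponent of $n$ in Theorem 4.1 cannot be lowered, even with randomization and unlimited computation.

**Theorem 5.1.** *Let $n\ge10$ and $B\ge(4n)^4$. A randomized algorithm that solves Problem 1 with probability at least $1/2$, for every instance and oracle, makes $\Omega(n^2\log B/\log n)$ calls in the worst case.*

The proof (Appendix A.5) hides that many random bits in the instance. The oracle can answer each call after reading at most two new bits on average. It returns a solution needed for fairness only after almost all the bits have been read.

## 6 Conclusions

An exact maxmin-fair distribution can be computed with $O(n^2\log n\log(nB))$ calls to a weighted optimization oracle. This improves on the level-by-level bound by a factor of $n/\log n$. For $B\ge(4n)^4$ it determines the oracle complexity up to a factor $O(\log^2n)$. We leave open the exact logarithmic factors, and our lower bound does not cover small $B$. The improvement concerns oracle calls: the remaining work is polynomial, but we have neither optimized nor implemented it.

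## A Appendix

### A.1 Proof of Lemma 3.1

Write $N=N_\sigma$. We first show that (a) and (b) imply (c) and (d). Part (c) follows from the identity
$$y_\sigma=\sum_S\Pr\nolimits_F[S]\,a_S+\sum_{u\in N}(F[u]-\lambda_\sigma)\,e_u.\tag{3}$$

The dual of $\mathrm{LP}(\sigma)$ maximizes $\delta$ subject to $y_\sigma-\delta e_N\in\operatorname{cone}(\mathcal A_\sigma)$. Let $u_0$ minimize $F[u]$ over $N$, and put $\delta^*=F[u_0]-\lambda_\sigma\ge0$. By (3), $\delta^*$ is dual feasible.

A feasible $\delta>\delta^*$ would give a distribution $D$ with $D[u]=F[u]$ for $u\notin N$ and $D[u]\ge\lambda_\sigma+\delta>F[u_0]$ for $u\in N$. Then $D[u_0]>F[u_0]$, but no $v$ satisfies $D[v]<F[v]\le F[u_0]$. This contradicts (1), so (d) follows by strong duality.

We now prove (a) and (b) by induction. They hold for the empty stage. Suppose they hold for $\sigma$, and let $z$ be optimal for $\mathrm{LP}(\sigma)$. By (d), the promise to every $u\in N$ becomes $F[u_0]\le F[u]$. Moreover, by (3),
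$$0=(y_\sigma-\delta^*e_N)\cdot z=\sum_S\Pr\nolimits_F[S]\,(a_S\cdot z)+\sum_{u\in N}(F[u]-F[u_0])\,(e_u\cdot z).$$
All terms are non-negative, so they all vanish. The first sum gives (a) for $\sigma z$. The second gives $F[u]=F[u_0]$ for every newly deactivated $u$, which proves (b). ∎

### A.2 Proof of Lemma 3.2

Let $z$ be the vector that follows $\sigma$ in $\tau$. It is feasible but not optimal, so $\delta=y_\sigma\cdot z$ exceeds $\delta^*=y_\sigma\cdot z^*\ge0$. Later steps only raise promises, and only within $N_\sigma$. Hence
$$y_\tau=y_\sigma-\delta e_{N_\sigma}-\sum_{u\in N_\sigma}\gamma_ue_u\qquad\text{with all }\gamma_u\ge0 .$$
Since $e_{N_\sigma}\cdot z^*=1$ and $e_u\cdot z^*\ge0$ for $u\in N_\sigma$, we get $y_\tau\cdot z^*\le\delta^*-\delta<0$. ∎

### A.3 Proof of Lemma 3.3

Extend $\sigma_{k-1}$ by an optimal solution to a correct stage $\sigma_k$. Then $k\le n$. Put $C_j=\operatorname{cone}(\mathcal A_{\sigma_j})$.

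Fix $j<k$. By (2), $C_{j+1}$ is a face of $C_j$ that misses $e_u$ for some $u\in N_{\sigma_j}$. A proper face is the intersection of the facets containing it. So $C_j$ has a facet $G_j\supseteq C_{j+1}$ with $e_u\notin G_j$. Let $\nu_j\in\operatorname{span}C_j$ be the inner unit normal of $G_j$. Let $\eta_j\le\rho$ be the smallest positive value of $a\cdot\nu_j$ over $a\in\mathcal A_{\sigma_j}$, attained at $b_j$. Thus $\eta_j$ is the distance from $b_j$ to $\operatorname{span}G_j$.

The number $s=e_{N_{\sigma_j}}\cdot\nu_j$ lies in $[\eta_j,\sqrt n]$, and $z=\nu_j/s$ is feasible for $\mathrm{LP}(\sigma_j)$. Let $\delta^*$ be the optimal value of that program. By Lemma 3.1,
$$y_{\sigma_j}-\delta^*e_{N_{\sigma_j}}=y_{\sigma_{j+1}}\in C_{j+1}\subseteq G_j .$$
So $y_{\sigma_j}\cdot z=\delta^*$, and $z$ is optimal. Also $\|z\|\le1/\eta_j$, and every positive value $a\cdot z$ with $a\in\mathcal A_{\sigma_j}$ is at least $\eta_j/\sqrt n$. Hence $z$ is $(\rho/\eta_j)$-tame, and
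$$\operatorname{cost}(\sigma_j)\le1+\log_\rho(\rho/\eta_j).\tag{4}$$

Now consider the chain of subspaces
$$\operatorname{span}G_{k-1}\subset\operatorname{span}C_{k-1}\subseteq\operatorname{span}G_{k-2}\subset\dots\subseteq\operatorname{span}G_0\subset\operatorname{span}C_0=\mathbb R^d .$$
Each of them is spanned by elements of $\mathcal A$. Build a basis of $\mathbb R^d$ from such elements along the chain, using $b_j$ to pass from $\operatorname{span}G_j$ to $\operatorname{span}C_j$.

The determinant of this basis is a non-zero integer. Its absolute value is the product of the Gram–Schmidt lengths. That length is $\eta_j$ for $b_j$, and at most $\rho$ for every other vector. Therefore $1\le\rho^{d-k}\prod_j\eta_j$, that is,
$$\sum_{j<k}\log_\rho(\rho/\eta_j)\le d .$$
Summing (4) gives a total cost of at most $k+d\le2n+1$. ∎

### A.4 Proof of Lemma 4.2

For a convex body $P$ in a $k$-dimensional affine space, let $\omega(P)$ be the largest product of semi-axes of a $k$-dimensional ellipsoid in $P$. Set $\omega(P)=1$ if $k=0$. The following is a weak form of an inequality from [13, 17]. We include a proof for completeness.

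**Lemma A.1.** *Let $k\ge1$, and let $E,E'\subseteq P$ be ellipsoids with $\omega(E)\ge0.99\,\omega(P)$. If the center of $E$ is not interior to $E'$, then $\omega(E')\le0.96\,\omega(P)$.*

*Proof.* After an affine map, $E$ is the unit ball and $E'=c+ME$ with $M$ symmetric positive definite and $\|M^{-1}c\|\ge1$. Let $\mu$ be the least eigenvalue of $M$. We claim that $\omega(P)^2\ge\frac{17}{16}\det M$.

Suppose $\mu<\frac12$. By convexity $P$ contains $\frac c2+\frac{I+M}2E$. Every eigenvalue $\mu'$ satisfies $(1+\mu')^2\ge4\mu'$, so
$$\omega(P)^2\ge\frac{(1+\mu)^2}{4\mu}\det M\ge\frac98\det M .$$

Suppose $\mu\ge\frac12$. For a vector $v$, put $p=\|v\|$, $q=\|Mv\|$ and $s=c\cdot v$. The support function of $P$ satisfies
$$h_P(v)-\frac s2\ \ge\ \max(p,s+q)-\frac s2\ =\ \frac{p+q}2+\frac{|s+q-p|}2 .$$
Since $(s+q-p)^2\ge s^2/2-(q-p)^2$, the square of the right-hand side is at least
$$pq+s^2/8\ \ge\ v^{\top}(M+cc^{\top}/8)\,v .$$
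So $P$ contains $\frac c2+(M+cc^{\top}/8)^{1/2}E$. As $c^{\top}M^{-1}c\ge\mu\|M^{-1}c\|^2\ge\frac12$, we obtain
$$\omega(P)^2\ge\big(1+c^{\top}M^{-1}c/8\big)\det M\ge\tfrac{17}{16}\det M .$$

This proves the claim. Finally $\omega(P)\le1/0.99$, so $\omega(E')=\det M\le\frac{16}{17\cdot0.99}\,\omega(P)<0.96\,\omega(P)$. ∎

**The strategy.** The searcher keeps an affine space $U$, initially $U_0$. Write
$$P=\{z\in U\cap\Omega:\|z\|_\infty\le2R\},$$
and let $\bar P$ be its closure. A round proceeds as follows.

1. If no point of $P$ has $\|z\|_\infty\le R$, stop.
2. If some $a\in Q$ does not vanish identically on $U$ and $\max_{z\in\bar P}a\cdot z<1/R$, replace $U$ by $\{z\in U:a\cdot z=0\}$ and return to step 1.
3. Propose the center of an ellipsoid $E\subseteq\bar P$ with $\omega(E)\ge0.99\,\omega(\bar P)$, measured in $U$.

When $P\neq\emptyset$, the set $\bar P$ is the polytope obtained by relaxing $c\cdot z<\beta$ to $c\cdot z\le\beta$. Steps 1 and 2 therefore amount to explicit linear programs. Each replacement in step 2 lowers the dimension of $U$ or makes it empty.

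**Witnesses are never lost.** A witness for a position is also a witness for all earlier positions. A witness that lies in $U$ lies in $P$. In step 2 it then satisfies $a\cdot z<1/R$, and hence $a\cdot z=0$. By induction, $U$ contains every witness for the current position. So the searcher stops only when there is none.

**The polytope contains a ball.** Consider step 3 in one of the first $T$ rounds. For each $a\in Q$ that does not vanish on $U$, pick a point of $\bar P$ with $a\cdot z\ge1/R$. Also pick a point of $\bar P$ with $\|z\|_\infty\le R$. These are at most $d+T$ points, so their average $\bar z$ satisfies
$$a\cdot\bar z\ge\frac1{(d+T)R}\ \text{ for all these }a,\qquad\|\bar z\|_\infty\le2R-\frac R{d+T}.$$

Put $r=1/(2(d+T)R^2)$. Since $\|a\|\le\rho\le R$, the ball in $U$ of radius $2r$ about $\bar z$ satisfies all constraints of $\bar P$ except possibly $c\cdot z\le\beta$. That constraint holds at $\bar z$, and so it holds on a half of the ball. Hence $\bar P$ contains a ball of $U$ of radius $r$.

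In particular, step 3 is well defined. The proposal is interior to $\bar P$ relative to $U$, so it lies in the convex set $P\subseteq\Omega$.

**The number of rounds.** Suppose there are at least $T$ proposals. Let $P_t$, $k_t$ and $\omega_t$ be the values of $P$, $\dim U$ and $\omega(\bar P)$ at the $t$-th proposal. Then $P_{t+1}\subseteq P_t$. All semi-axes are at most $2R\sqrt d\le R^3$, so $\omega_1\le R^{3d}$. Also $\omega_T\ge r^d$.

Suppose $k_{t+1}=k_t$. The convex set $P_{t+1}$ is non-empty and misses the $t$-th proposal. So $k_t\ge1$, and that proposal is not interior to $\bar P_{t+1}$. Lemma A.1 gives $\omega_{t+1}\le0.96\,\omega_t$.

Suppose instead that $k_{t+1}=k_t-j$ with $j\ge1$. Let $E'$ be a largest ellipsoid in $\bar P_{t+1}$, and let $K$ be a $k_t$-dimensional ball of radius $r$ in $\bar P_t$. Then $\bar P_t$ contains $(1-\frac1d)E'+\frac1dK$. This set contains an ellipsoid that has the semi-axes of $(1-\frac1d)E'$ and $j$ further semi-axes of length $r/d$, orthogonal to them. Since $(1-1/d)^{d-1}\ge1/3$, we get $\omega_{t+1}\le(3d/r)^j\,\omega_t$.

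The drops $j$ sum to at most $d$. Therefore
$$r^d\le\omega_T\le R^{3d}\,(3d/r)^d\,0.96^{\,T-1-d}.$$
As $R\ge d$, this gives $T/d=O(\log R+\log(1+T/d))$, and so $T=O(d\log R)$.

**Computing the proposals.** Given a full-dimensional rational polytope described by inequalities, an inscribed ellipsoid with at least $0.995$ times the maximum volume can be computed in polynomial time [14]. We apply this in rational affine coordinates on $U$, which preserve ratios of volumes.

Take $r$ as above, with $T$ equal to the bound just proved. Every semi-axis of the computed ellipsoid is at least $\varepsilon=0.99\,(r/R^3)^d$. Round its center to a dyadic grid, depending only on $d$ and $R$, so that it moves by at most $\varepsilon/(200d)$. Then project it orthogonally onto $U$, which does not increase its distance from the old center.

Shrink the ellipsoid by the factor $1-1/(200d)$ and move its center to the new point. It stays inside the original ellipsoid, and it has at least $0.995^2>0.99$ times the maximum volume. So the new point is a valid proposal. The space $U$ is defined by at most $d+1$ equations with integer coefficients bounded by $\rho$. Hence the proposal has encoding length polynomial in $d$ and $\log R$, independently of $H$. ∎

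### A.5 Proof of Theorem 5.1

The notation of this subsection is local to it. Put
$$m=\Big\lfloor\frac{n-2}4\Big\rfloor\ge2,\quad p=12(m+1)\le4n,\quad\ell=\Big\lfloor\frac{\log B}{4\log p}\Big\rfloor\ge1,\quad b=p^\ell,\quad k=m\ell .$$
Define integers $L_k=1$ and $L_s=\lceil(1+1/m)L_{s+1}\rceil$ for $1\le s<k$. Then $L_s+m\le(1+1/m)(L_{s+1}+m)$, so $L_1\le(m+1)e^\ell$. Also $L_s-L_{s'}\ge L_s/(m+1)$ whenever $s'>s$.

**Small numbers from integer coefficients.** We work with points $(\xi,c)=(\xi_1,\dots,\xi_m,c_0,\dots,c_m)\in\mathbb R^{2m+1}$. Define
$$v=\sum_{j=1}^m|bc_j-c_{j-1}|,\qquad\pi_s=p^{\,j\ell-s}c_j\ \text{ for }s\in[k],\text{ where }j=\lceil s/\ell\rceil,$$
and put $\pi_{k+1}=0$. For every $I\subseteq[k]$,
$$\Big|\sum_{s\in I}\pi_s-c_0\sum_{s\in I}p^{-s}\Big|\le v.\tag{5}$$
Indeed, the difference equals $\sum_jr_j(c_j-b^{-j}c_0)$ for some $0\le r_j\le b-1$. Moreover $c_j-b^{-j}c_0=\sum_{i=1}^jb^{\,i-j-1}(bc_i-c_{i-1})$, and $(b-1)\sum_{j\ge i}b^{\,i-j-1}\le1$.

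**The instance.** Draw independent uniform bits $\beta_{s,i}\in\{0,1\}$ for $s\in[k]$ and $i\in[m]$. We call $s$ the row of the bit. Set
$$M_s=\max_{i\in[m]}\Big|\xi_i-\sum_{t\le s}\beta_{t,i}\pi_t\Big|+pv,\qquad\Phi_s=L_s\,(M_s-2\pi_{s+1}).$$
By choosing $i$ and the signs in the absolute values, we write $\Phi_s$ as a maximum of linear forms. Let $G_s\subset\mathbb Z^{2m+1}$ be the set of their coefficient vectors. All entries have absolute value at most $3pbL_1\le p^{2\ell+2}\le B$.

The solutions are the vectors $g\in G_1\cup\dots\cup G_k$. For each coordinate $j$ there are two individuals, with satisfactions $g_j$ and $-g_j$. The other $n-4m-2$ individuals always have satisfaction 0.

Since $\Phi_k\ge0$ everywhere, $0\in\operatorname{conv}G_k$. A distribution with non-zero mean gives someone negative expected satisfaction. So every maxmin-fair distribution has mean 0.

At the point $c_j=b^{-j}$, $\xi_i=\sum_{t\le k}\beta_{t,i}p^{-t}$, we have $v=0$ and $M_s<2p^{-s-1}$. Hence $\Phi_s<0$ there for all $s<k$, and so $0\notin\operatorname{conv}(G_1\cup\dots\cup G_{k-1})$. A successful algorithm must therefore receive a solution outside $G_1\cup\dots\cup G_{k-1}$.

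**Early rows hide later rows.** We claim that, at any point and for any $s<k$,
$$M_s\ge|\pi_s|/2+pv\quad\Longrightarrow\quad\Phi_s\ge\Phi_{s'}\ \text{ for all }s'>s.\tag{6}$$
Put $E=p^{-s-1}|c_0|+v$. By (5), the premise gives $M_s\ge pE/2=6(m+1)E$. Also by (5), we have $M_{s'}\le M_s+2E$ and $|\pi_{s+1}|,|\pi_{s'+1}|\le E$. Therefore
$$\Phi_s-\Phi_{s'}\ge L_s(M_s-2E)-L_{s'}(M_s+4E)\ge L_s\Big(\frac{M_s}{m+1}-6E\Big)\ge0 .$$

**The oracle.** A query $w$ asks for a solution maximizing $g\cdot(\xi,c)$, where each coordinate of $(\xi,c)$ is the difference of the weights of its two individuals. The oracle processes the rows $s=1,\dots,k-1$ in order.

When it reaches row $s$, it has read all earlier rows. The $i$-th term in the maximum defining $M_s$ then has two possible values, depending on $\beta_{s,i}$. The larger of them, $\mu_i$, is at least $|\pi_s|/2$. The oracle reads the bits of the row in order of non-increasing $\mu_i$. It stops at the first *hit*, meaning a bit for which the term equals $\mu_i$. If the row has no hit, it moves to the next row.

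After a hit in row $s$, no unread term of that row is larger, and the premise of (6) holds. So the bits read determine a maximizer in $G_1\cup\dots\cup G_s$, and the oracle returns it. If rows $1,\dots,k-1$ contain no hit, the oracle reads row $k$ and returns any maximizer. All ties are broken by a fixed rule that uses only the bits read.

**Counting.** A bit that is read for the first time is uniform given the whole history. If it lies in one of the first $k-1$ rows, it is a hit with probability at least $1/2$. Each call thus reads at most two new bits of these rows in expectation.

Success requires that all $m(k-1)$ of these bits be read. An algorithm that makes at most $T$ calls and succeeds with probability at least $1/2$ therefore satisfies $2T\ge m(k-1)/2$. Hence
$$T\ge\frac{m(m\ell-1)}4=\Omega\Big(\frac{n^2\log B}{\log n}\Big).\qquad∎$$
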